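# Tuning Data-Enabled Predictive Control Without State Samples: Global Minimization of a Quadratic Cost From a Nearly Optimal Number of Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract—** Input–output data determine the state of a linear plant only up to a change of basis. Without state samples, a data-driven predictive controller that penalizes the internal state must therefore be tuned on the plant. In this work, we determine, up to logarithmic factors, how many experiments this takes when the only feedback is which of two controllers has the smaller unknown quadratic cost on a fixed test. Specifically, consider a plant with $n$ states and $m$ inputs, noise-free persistently exciting data, and any family of admissible controllers whose test responses have uniformly bounded energy. With $d_0=mn+m(m+1)/2$, we show that $O(d_0\log^4(d_0/\epsilon))$ comparisons find the global minimum up to a fraction $\epsilon$ of the spread of the costs. No convexity or continuity in the tuning parameters is needed. For long horizons, Riccati terminal costs, and a convex set of positive definite weights containing the true one, $O(d_0\log(d_0/\epsilon))$ comparisons suffice. A lower bound shows that this order is optimal when $m\le n/2$ and $\epsilon\le1/(1000n)$. The bounds count plant experiments and do not limit offline computation.

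## I. Introduction

Data-enabled predictive control [2] optimizes over trajectories assembled from input–output data. Li, Shi, and Shi [1] extended it to costs on the internal state. Their controller, DeoPC, uses an estimate $\hat x=Tx$ of the physical state $x$, where the matrix $T$ is unknown. They recover $T$ from $n$ samples of the full state. For the case without samples, they show that suitable weights exist and suggest adjusting the weights in view of the closed-loop response. Whether this search can succeed, and how many experiments it takes, is not addressed there.

The feedback available for such a search is weak. An operator who cannot measure the state may only be able to say which of two batches, or which of two test drives, was better. Moreover, the closed-loop cost of a constrained finite-horizon controller need not be convex or smooth in its weights, and parameters such as the horizon are discrete.

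Three lines of research bear on this question. The first treats the closed loop as a black box, using Bayesian optimization [3] or surrogates fitted to preferences [4], [5]. We know of no global guarantee for these methods that is polynomial in the number of parameters.

The second line learns a cost that is linear in $d$ known features by cutting down the set of possible coefficients [6]–[8]. Bounds nearly linear in $d$ are known when one may show artificial items [7] or mixtures of policies [8], because these can be placed wherever a cut is needed. A given family of controllers need not contain such items.

The third line compares only members of the given family. It rests on the inference arguments of Kane, Lovett, Moran, and Zhang [9], [10]. For a finite family $\Pi$, these give a bound of order $d\log|\Pi|$, up to logarithmic factors in $d/\epsilon$ [11]. A continuously parametrized family can have exponentially many distinguishable members, and the bound is then quadratic in $d$. The same quadratic dependence appears for general set systems in [12].

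In this paper, we obtain a nearly linear bound for every family, and we show that the relevant dimension is $O(mn)$ when $m\le n$, although the unknown weight has order $n^2$ entries. The contributions, for noise-free data and a fixed test, are as follows:

1. For any family of admissible controllers with test responses of uniformly bounded energy, a deterministic procedure finds a globally $\epsilon$-optimal member with $O(d_0\log^4(d_0/\epsilon))$ comparisons (**Theorem 1**). The bound does not depend on the plant matrices, the conditioning of $T$, the constraints, or the number of tuning parameters. The result also holds for an unknown linear function on any bounded subset of $\mathbb R^d$.

2. Consider DeoPC with a sufficiently long horizon, Riccati terminal costs, and a compact convex set of positive definite weights that contains the true weight up to scale. Then $O(d_0\log(d_0/\epsilon))$ comparisons suffice (**Theorem 2**).

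3. Even in the latter setting, every procedure needs at least $\frac12m(n-m)\log_2\frac1{70\epsilon}-1$ comparisons in the worst case (**Theorem 3**).

The main new step is a dichotomy. Either some pair of controllers cuts off a constant fraction of the possible costs, or the whole family is effectively one-dimensional. In the second case only polynomially many controllers remain distinguishable, and the inference argument of [9], [10] completes the search at nearly linear cost.

Section II recalls DeoPC and states the problem. Section III develops the tuning procedure, and Section IV proves the three theorems. Section V discusses noise and computation, Section VI gives two examples, and Section VII concludes. One lemma is proved in the Appendix.

*Notation:* We write $\operatorname{col}(\cdot)$ for vertical stacking, $\|x\|_Q^2=x^{\mathsf T}Qx$, and $\langle W,G\rangle=\operatorname{tr}(WG)$. The symmetric $r\times r$ matrices form the space $\mathbb S^r$, and $\|\cdot\|_F$ is the Frobenius norm. For a bounded function $J$, let $\operatorname{osc}J=\sup J-\inf J$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

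## II. Preliminaries and Problem Formulation

Consider the plant

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. It is controllable and observable, its order $n$ is known, and its matrices are unknown. The state is never measured. The constraints are $u_k\in\mathcal U$ and $y_k\in\mathcal Y$, for compact polytopes with the origin in their interiors.

### A. Data-Enabled Output-Feedback Predictive Control

**Assumption 1.** A noise-free input–output trajectory of (1) is available. Its input is persistently exciting of order $T_{\rm ini}+T_{\rm f}+n$, where the past and future window lengths $T_{\rm ini}$ and $T_{\rm f}$ are at least the lag of the plant.

Let $\xi_k$ collect the last $T_{\rm ini}$ inputs and outputs.

**Lemma 1** ([1, Lemma 1, Theorem 1, and its proof]). *Under Assumption 1, one can compute from the data a matrix $\widehat E$ such that $\hat x_k:=\widehat E\xi_k=Tx_k$ for a fixed nonsingular $T$. One can also compute $A_z=TAT^{-1}$, $B_z=TB$, $C_z=CT^{-1}$, and $D$. The DeoPC problem is equivalent to*

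$$\begin{aligned}\min\ &\sum_{i=0}^{N-1}\big(\|\hat x_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\big)+\|\hat x_{N|k}\|_P^2\\ \text{s.t. }&\hat x_{0|k}=\hat x_k,\quad \hat x_{i+1|k}=A_z\hat x_{i|k}+B_zu_{i|k},\\ &u_{i|k}\in\mathcal U,\quad C_z\hat x_{i|k}+Du_{i|k}\in\mathcal Y,\quad 0\le i<N,\end{aligned} \tag{2}$$

*with $N=T_{\rm f}$.*

We use (2), with the first optimal input applied, as the definition of DeoPC for every horizon $N$. The terminal multiplier of [1] is absorbed into $P$.

### B. Tuning Experiments

A *test* is a fixed finite list of initial windows. Testing a controller means running it from each of them. Let $\Pi$ be any family of known deterministic controllers that act on the input–output history. For instance, $\Pi$ may consist of the controllers (2) for an arbitrary set of tuples $(Q,R,P,N)$.

**Assumption 2.** Every $\pi\in\Pi$ is well defined and satisfies the constraints throughout the test. The energy $\sum_{\rm runs}\sum_{k\ge0}\|\operatorname{col}(\hat x_k,u_k)\|^2$ is bounded uniformly over $\Pi$.

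Any finite collection of settings certified by [1, Theorem 2] at the test states satisfies this assumption. So do the infinite families of Section IV-B.

The performance of $\pi$ is

$$J(\pi)=\sum_{\rm runs}\sum_{k\ge0}\big(\|x_k\|_{Q_x}^2+\|u_k\|_{R_x}^2\big), \tag{3}$$

where the physical weights $Q_x$ and $R_x$ may be unknown. The value of $J$ is never revealed. In a *comparison*, two controllers from $\Pi$ are tested and an operator names one as the winner.

**Definition 1.** The answers are *$\delta$-reliable* if, whenever $\pi$ wins against $\pi'$,

$$J(\pi)\le J(\pi')+\delta\operatorname{osc}J .$$

A controller $\pi\in\Pi$ is *$\epsilon$-optimal* if $J(\pi)\le\inf_\Pi J+\epsilon\operatorname{osc}J$.

Exact answers are $\delta$-reliable for every $\delta\ge0$. On close pairs, reliable answers may be adversarial and mutually inconsistent. If $\sup J\le\kappa\inf J$, then an $(\epsilon/\kappa)$-optimal controller has cost at most $(1+\epsilon)\inf J$.

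### C. Problem Formulation

**Problem 1.** Given the data, the family $\Pi$, and $\epsilon\in(0,1/2]$, find an $\epsilon$-optimal controller using few comparisons and no state samples.

**Problem 2.** Determine how many comparisons every solution of Problem 1 must use.

Since only members of $\Pi$ are run, the constraints hold during the entire tuning process.

## III. Tuning Design

We first represent the cost as a linear function on a known set. We then introduce the two phases of the procedure.

### A. Data-Driven Cost Representation

With $z_k=\operatorname{col}(\hat x_k,u_k)$, define

$$G(\pi)=\sum_{\rm runs}\sum_{k\ge0}z_kz_k^{\mathsf T}.$$

By Lemma 1, this matrix can be computed from the data by simulation. The next lemma uses the Lyapunov identity familiar from covariance formulations of linear-quadratic control [13]. The identity holds for nonlinear and constrained controllers as well.

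**Lemma 2.** *Under Assumptions 1 and 2,*

$$J(\pi)=\langle W_*,G(\pi)\rangle,\qquad W_*=\operatorname{diag}(T^{-\mathsf T}Q_xT^{-1},R_x).$$

*The affine hull of $\{G(\pi):\pi\in\Pi\}$ has dimension $d\le d_0:=mn+m(m+1)/2$.*

*Proof.* The formula for $J$ follows from $x_k=T^{-1}\hat x_k$. Let $E=[I\ \ 0]$ and $M=[A_z\ \ B_z]$, and define $\mathcal L:\mathbb S^{n+m}\to\mathbb S^n$ by $\mathcal L(G)=EGE^{\mathsf T}-MGM^{\mathsf T}$. Telescoping gives

$$\mathcal L(G(\pi))=\sum_{\rm runs}\hat x_0\hat x_0^{\mathsf T},$$

which does not depend on $\pi$.

Choose $K$ such that $F=A_z+B_zK$ is Schur. The map $\mathcal L$ sends $\operatorname{col}(I,K)\,X\operatorname{col}(I,K)^{\mathsf T}$ to $X-FXF^{\mathsf T}$, so it is onto. Its kernel therefore has dimension $\dim\mathbb S^{n+m}-\dim\mathbb S^n=d_0$. ∎

Choose affine coordinates on this hull, and identify each controller with the point $g\in\mathbb R^d$ that represents $G(\pi)$. These points form a known bounded set $\mathcal G$ that affinely spans $\mathbb R^d$.

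If $\operatorname{osc}J=0$, every controller is optimal, and a procedure that exceeds its budget or cannot continue may return any of them. We therefore assume $\operatorname{osc}J>0$. Up to an additive constant, $J/\operatorname{osc}J$ then equals

$$f(g)=\theta_*^{\mathsf T}g$$

for an unknown vector $\theta_*$. Let

$$\mathcal Z=\overline{\operatorname{conv}}(\mathcal G-\mathcal G),\qquad \mathcal B=\{\theta:|\theta^{\mathsf T}v|\le1\ \text{for all }v\in\mathcal Z\}.$$

Both are symmetric convex bodies, and $\theta_*\in\mathcal B$. Measuring everything with these two bodies removes all dependence on $T$.

### B. Informative Comparisons

The first phase maintains a convex set $\mathcal K$ of possible cost vectors, initially $(1+\delta)\mathcal B$. When $g$ wins against $g'$, we update

$$\mathcal K\leftarrow\mathcal K\cap\{\theta:\theta^{\mathsf T}(g-g')\le2\delta\}. \tag{4}$$

For $\delta$-reliable answers, this update preserves

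$$\theta_*+\delta\mathcal B\subseteq\mathcal K\subseteq(1+\delta)\mathcal B. \tag{5}$$

Let $\theta$ be uniformly distributed on $\mathcal K$, with mean $\bar\theta$. Write $\mu(v)=\bar\theta^{\mathsf T}v$ and $\sigma(v)$ for the mean and the standard deviation of $\theta^{\mathsf T}v$. We use three classical facts.

**Lemma 3** ([14], [15, Lemmas 5.4 and 5.5], [16, Theorem 4.1]). *Let $\mathcal K\subset\mathbb R^d$ be bounded and convex with nonempty interior, and let $v\ne0$. Then:*

1. *$\Pr\{\theta^{\mathsf T}v\ge\mu(v)\}\ge1/e$;*
2. *the density of $\theta^{\mathsf T}v$ is at most $1/\sigma(v)$;*
3. *$|\theta^{\mathsf T}v-\mu(v)|\le(d+1)\sigma(v)$ for every $\theta\in\mathcal K$.*

**Definition 2.** A pair $g,g'\in\mathcal G$ is *informative* if

$$|\mu(g-g')|+2\delta\le\sigma(g-g')/4 .$$

A centroid method normally requires a good cut at every step. Here none need exist, but its absence has a strong consequence.

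**Lemma 4.** *Suppose that (5) holds.*

1. *If an informative pair is compared, then (4) multiplies the volume of $\mathcal K$ by at most $8/9$, whichever member wins.*
2. *If no pair is informative, then for all $g,g'\in\mathcal G$,*

$$|f(g)-f(g')|\le9d\,\big(|\mu(g-g')|+2\delta\big). \tag{6}$$

*Proof.* For the first claim, Definition 2 is symmetric, so we may assume that $g$ wins. Put $v=g-g'$. By parts 1 and 2 of Lemma 3, the removed fraction of the volume is

$$\Pr\{\theta^{\mathsf T}v>2\delta\}\ge\frac1e-\frac{|\mu(v)|+2\delta}{\sigma(v)}\ge\frac1e-\frac14>\frac19 .$$

For the second claim, every difference $v=g-g'$ satisfies $\sigma(v)<4(|\mu(v)|+2\delta)$. Since $\theta_*\in\mathcal K$, part 3 of Lemma 3 gives

$$|\theta_*^{\mathsf T}v|\le|\mu(v)|+(d+1)\sigma(v)\le(4d+5)\big(|\mu(v)|+2\delta\big).$$

Finally, $4d+5\le9d$. ∎

By (5), the number of updates that multiply the volume by at most $8/9$ cannot exceed

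$$\frac{d\ln(1+1/\delta)}{\ln(9/8)}\le9d\ln(1+1/\delta). \tag{7}$$

Once no informative pair is left, (6) says that the true cost is nearly a Lipschitz function of the single known number $\mu(g)$. This function need not be monotone, so a second phase is needed.

### C. Elimination by Chains

For an integer $b\ge4$, set

$$\delta=2^{-b},\qquad r=3db,\qquad s=4r\lceil\log_2r\rceil. \tag{8}$$

We take the least such $b$ with $3s\delta\le\epsilon$. Since $r\ge12$, we have $s\le2r^2$. It follows that $b=O(\log(d/\epsilon))$ and $s=O(d\log^2(d/\epsilon))$. Minimality of $b$ gives $\delta\ge\epsilon/(6s)$.

For a sequence $a_1,\ldots,a_\ell$ in $\mathcal G$, let

$$\mathcal Z_i=\delta\mathcal Z+\Big\{\sum_{j<i}\gamma_j(a_{j+1}-a_j):|\gamma_j|\le1\Big\}.$$

The sequence *covers* the set $\bigcup_i(a_i+\mathcal Z_i)$. It is a *chain* if $a_{i+1}\notin a_i+\mathcal Z_i$ for every $i<\ell$.

The next lemma adapts the pigeonhole argument of [9], [10].

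**Lemma 5.** *Every chain has at most $r$ points.*

*Proof.* Otherwise, its first $r+1$ points form a chain. Put $e_j=a_{j+1}-a_j$ and consider the $2^r$ subset sums of $e_1,\ldots,e_r$. They all lie in $r\mathcal Z$.

Suppose that the sums over two distinct subsets differ by an element of $\delta\mathcal Z$. If $i$ is the largest index belonging to exactly one of the subsets, then $e_i\in\mathcal Z_i$. This contradicts the definition of a chain.

The translates of $\frac\delta2\mathcal Z$ centered at the subset sums are therefore disjoint. Comparing volumes gives $2^r\le(1+2r/\delta)^d$. But $2r+1\le3s\le2^b$, so the right-hand side is at most $2^{2bd}<2^r$. ∎

The following is a sample-compression argument in the sense of [18].

**Lemma 6.** *Every finite nonempty $\mathcal S\subseteq\mathcal G$ has a list of $s$ members, with repetitions allowed, that has the following property. If a sequence of at most $r$ entries of the list covers the entire list, then it covers at least half of $\mathcal S$.*

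*Proof.* Draw the $s$ entries independently and uniformly from $\mathcal S$. Fix a sequence of at most $r$ positions, and condition on the entries there. This fixes the covered set. If it contains less than half of $\mathcal S$, then all remaining entries fall in it with probability at most $2^{r-s}$.

There are at most $2s^r$ sequences of positions. Using $s\le2r^2$ and $2^{-s}\le r^{-4r}$, the property fails with probability at most

$$2s^r2^{r-s}\le2(4/r^2)^r<1 .\qquad∎$$

This property does not involve $\theta_*$, so a suitable list can be selected without experiments.

---

**Algorithm 1: Tuning Over an Arbitrary Family**

**Input:** the set $\mathcal G$ and the accuracy $\epsilon$; parameters from (8).

*Phase I*

1. Set $\mathcal K=(1+\delta)\mathcal B$. While an informative pair exists, compare it and apply (4).
2. For each interval $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$, that meets $\mu(\mathcal G)$, select one $g\in\mathcal G$ with $\mu(g)$ in it. Let $\mathcal S$ be the set of these representatives.

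*Phase II: repeat Steps 3–6 until $\mathcal S$ is empty.*

3. Select a list from $\mathcal S$ as in Lemma 6.
4. Sort it by binary insertion, placing winners first.
5. Start a chain at the first entry, called the *leader*. Scan the remaining entries in order. If the chain currently has $i$ points, append the scanned entry exactly when it lies outside $a_i+\mathcal Z_i$.
6. Store the leader, and delete from $\mathcal S$ all points covered by the chain.

*Output*

7. Compare the leaders one after another, keeping the winner each time. Return the last winner.

---

## IV. Theoretical Properties

### A. Arbitrary Controller Families

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1/2]$, and let the answers be $\delta$-reliable with $\delta$ from (8). Then Algorithm 1 returns an $\epsilon$-optimal controller after*

$$O\big(d\,b^2\log^2(db)\big)\le O\big(d_0\log^4(d_0/\epsilon)\big)$$

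*comparisons, where $b=O(\log(d/\epsilon))$. The first bound also holds for minimizing an unknown affine function over any known bounded set of affine dimension $d\ge1$.*

*Proof.* The argument uses only the set $\mathcal G$ and the linearity of $f$. It has three parts.

*Part I: Reduction to few representatives.* By Lemma 4, Step 1 ends after at most (7) comparisons, and (6) then holds. Every $g\in\mathcal G$ has a representative $g'$ with $|\mu(g-g')|\le\delta$, and hence $|f(g)-f(g')|\le27d\delta$. The initial set $\mathcal S$ therefore satisfies

$$\min_{\mathcal S}f\le\inf_{\mathcal G}f+27d\delta. \tag{9}$$

Since $\bar\theta\in(1+\delta)\mathcal B$, the set $\mu(\mathcal G)$ has diameter at most $1+\delta$. Thus $|\mathcal S|\le2^b+3<2^{b+1}$.

*Part II: One round of elimination.* Binary insertion places a new entry directly after an entry that beat it and directly before an entry that it beat, whenever these neighbors exist. This remains true for inconsistent answers. The sorted list $g_1,\ldots,g_s$ therefore satisfies $f(g_j)\le f(g_{j+1})+\delta$.

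The chain is a subsequence of this list. With $t_+=\max\{t,0\}$, it follows that

$$\sum_j\big(f(a_j)-f(a_{j+1})\big)_+\le(s-1)\delta .$$

Let $g\in a_i+\mathcal Z_i$. Since $\theta_*\in\mathcal B$,

$$\begin{aligned}f(g)&\ge f(a_i)-\sum_{j<i}|f(a_{j+1})-f(a_j)|-\delta\\ &=f(a_1)-2\sum_{j<i}\big(f(a_j)-f(a_{j+1})\big)_+-\delta\\ &\ge f(a_1)-2s\delta .\end{aligned} \tag{10}$$

No deleted point is thus better than the leader by more than $2s\delta$.

By construction, the chain covers every entry of the list. It has at most $r$ points by Lemma 5, so it covers at least half of $\mathcal S$ by Lemma 6. Hence there are at most $b+1$ rounds.

*Part III: Accuracy and number of comparisons.* The best representative is deleted in some round. By (9) and (10), the leader of that round has cost at most $\inf f+(27d+2s)\delta$. Step 7 uses at most $b$ comparisons, each of which loses at most $\delta$. The returned point therefore has cost at most

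$$\inf f+(27d+2s+b)\delta\le\inf f+3s\delta\le\inf f+\epsilon,$$

where we used $s\ge48db$.

The total number of comparisons is at most

$$9d\ln(1+2^b)+(b+1)s\lceil\log_2s\rceil+b=O\big(db^2\log^2(db)\big).\qquad∎$$

**Remark 1.** For a single input, $d_0=n+1$. Global tuning then takes a nearly linear number of binary answers, whereas the calibration in [1] measures $n^2$ real numbers. The operator need not resolve differences smaller than $\epsilon\operatorname{osc}J/(6s)$.

### B. Long Horizons

For long horizons, Phase II can be replaced by a single confirming comparison.

**Assumption 3.** The set $\mathcal W$ is a known compact convex set of matrices $W=\operatorname{diag}(Q,R)\succ0$, and it contains a positive multiple of $W_*$. Each test state can be steered to the origin in finite time within the constraints.

Let $\pi_W$ denote the controller (2) with stage weight $W$, whose terminal weight $P(W)$ is the stabilizing solution of the algebraic Riccati equation. The next lemma is a uniform version of a known property of constrained linear-quadratic control [19], [20]. It is proved in the Appendix.

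**Lemma 7.** *Under Assumptions 1 and 3, there is $N_0$ such that the following holds for every $N\ge N_0$. For each $W\in\mathcal W$, each test run of $\pi_W$ minimizes $\sum_k\|z_k\|_W^2$ among all trajectories from its initial state that satisfy the constraints. The map $W\mapsto G(\pi_W)$ is continuous, and $\Pi=\{\pi_W:W\in\mathcal W\}$ satisfies Assumption 2.*

For this family, let $g(W)\in\mathcal G$ represent $\pi_W$. Let $\theta(W)$ be the linear part of the function $G\mapsto\langle W,G\rangle$ in our affine coordinates. It depends linearly on $W$, and by Lemma 7 the point $g(W)$ minimizes $\theta(W)^{\mathsf T}g$ over $\mathcal G$. The convex cone

$$\mathcal C=\{c\,\theta(W):c>0,\ W\in\mathcal W\}$$

contains $\theta_*$. In this subsection, we replace (8) by

$$\tau=\frac{\epsilon}{18d},\qquad \delta=\frac{\tau\epsilon}{28d}=\frac{\epsilon^2}{504d^2}. \tag{11}$$

---

**Algorithm 2: Tuning With a Long Horizon**

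1. Set $\mathcal K=(\mathcal C\cap\mathcal B)+\delta\mathcal B$.
2. While an informative pair exists, compare it and apply (4).
3. Choose $\theta_0=c_0\theta(W_0)\in\mathcal C\cap\mathcal B$ with $\bar\theta-\theta_0\in\delta\mathcal B$, and set $g_0=g(W_0)$.
4. If no $g'\in\mathcal G$ satisfies $\theta_0^{\mathsf T}(g'-g_0)=\tau$, return $g_0$.
5. Otherwise, compare such a point $g'$ with $g_0$. If $g_0$ wins, return it. If $g'$ wins, apply (4) and go to Step 2.

---

Step 3 is possible because $\bar\theta$ belongs to the initial set $\mathcal K$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $N\ge N_0$, and let $\Pi=\{\pi_W:W\in\mathcal W\}$. Let $\epsilon\in(0,1/2]$, and let the answers be $\delta$-reliable with $\delta$ from (11). Then Algorithm 2 returns an $\epsilon$-optimal controller after at most*

$$1+9d_0\ln\big(1+504\,d_0^2/\epsilon^2\big)$$

*comparisons.*

*Proof.* The inclusions (5) hold initially and are preserved. Note also that $3\delta\le\tau$.

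We first count the comparisons. If $g'$ wins in Step 5, then $\mu(g'-g_0)\ge\tau-\delta\ge2\delta$. By part 1 of Lemma 3, the update removes at least a fraction $1/e$ of the volume. Hence every comparison, except possibly the last, multiplies the volume by at most $8/9$. The bound follows from (7) and $d\le d_0$.

It remains to show that the algorithm does not stop at a point $g_0$ that is not $\epsilon$-optimal. Suppose that $g_0$ is such a point. Put $t(g)=\theta_0^{\mathsf T}(g-g_0)$, which lies in $[0,1]$ on $\mathcal G$. Since no pair is informative and $\bar\theta-\theta_0\in\delta\mathcal B$, inequality (6) gives

$$|f(g)-f(\tilde g)|\le9d\,\big(|t(g)-t(\tilde g)|+3\delta\big),\qquad g,\tilde g\in\mathcal G. \tag{12}$$

Write $\theta_*=c_1\theta(W_1)$ with $c_1>0$ and $W_1\in\mathcal W$. For $\alpha\in[0,1]$, define

$$g_\alpha=g\!\left(\frac{(1-\alpha)c_0W_0+\alpha c_1W_1}{(1-\alpha)c_0+\alpha c_1}\right).$$

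This is a continuous path in $\mathcal G$, and $g_\alpha$ minimizes $(1-\alpha)t+\alpha f$. In particular, $g_1$ minimizes $f$, so $f(g_0)-f(g_1)>\epsilon$. By (12),

$$t(g_1)>2\tau-3\delta\ge\tau .$$

There is therefore $\alpha\in(0,1)$ with $t(g_\alpha)=\tau$, and the algorithm does not stop in Step 4.

Set $h_1=f(g_0)-f(g_\alpha)$ and $h_2=f(g_\alpha)-f(g_1)$. Optimality of $g_\alpha$ against $g_0$ and against $g_1$ gives

$$(1-\alpha)\tau\le\alpha h_1,\qquad \alpha h_2\le(1-\alpha)(1-\tau).$$

Together these imply $\tau h_2\le(1-\tau)h_1$, that is,

$$h_1\ge\tau(h_1+h_2)>\tau\epsilon .$$

The point $g'$ chosen in Step 5 has $t(g')=t(g_\alpha)$. Applying (12) once more,

$$f(g')\le f(g_\alpha)+27d\delta<f(g_0)-\tau\epsilon+27d\delta\le f(g_0)-\delta .$$

Reliability forces $g'$ to win, so the algorithm does not stop in Step 5 either. ∎

**Remark 2.** By Lemma 7, the benchmark $\inf_\Pi J$ in Theorem 2 is the least test cost of any controller that satisfies the constraints. This includes controllers that know the plant and the physical weights and that measure the state.

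### C. A Lower Bound

**Theorem 3.** *For all $n>m\ge1$, there are a plant, constraint sets, a test, and a set $\mathcal W$ as in Theorem 2 with the following property. Suppose that a possibly randomized procedure uses at most $q$ exactly answered comparisons, and that it returns an $\epsilon$-optimal controller with probability at least $1/2$ for every $W_*\in\mathcal W$. Then*

$$q\ge\frac{m(n-m)}2\log_2\frac1{70\epsilon}-1 .$$

*Proof.* Take the controllable and observable plant

$$A=\begin{bmatrix}0_{m\times(n-m)}&0\\ I_{n-m}&0\end{bmatrix},\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad C=[\,0\ \ I_m\,],\qquad D=0 .$$

The test starts from the $m$ columns of $B$. We describe the weights in these coordinates. A fixed congruence carries them to the data-driven coordinates.

The matrix $P_0=\frac1{2n}\sum_{j\ge0}(A^{\mathsf T})^jA^j$ is diagonal and satisfies

$$0\prec P_0\preceq\tfrac12I,\qquad P_0-A^{\mathsf T}P_0A=\tfrac1{2n}I,\qquad B^{\mathsf T}P_0A=0 .$$

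For $\Delta\in\mathbb R^{m\times(n-m)}$, set

$$P_\Delta=P_0+\begin{bmatrix}0&\Delta\\ \Delta^{\mathsf T}&0\end{bmatrix},\qquad Q_\Delta=P_\Delta-A^{\mathsf T}P_\Delta A,\qquad R=I-B^{\mathsf T}P_0B .$$

Let $\Delta$ range over the cube of side $a$ centered at zero, which has dimension $\nu=m(n-m)$. For small $a$, the matrices $\operatorname{diag}(Q_\Delta,R)$ form a compact convex set $\mathcal W$ of positive definite weights.

Choose the constraint sets so large that they are never active in the test. The controller with parameter $\Delta$ then applies $u=-K_\Delta x$, where

$$K_\Delta=S_\Delta^{-1}B^{\mathsf T}X_\Delta A,\qquad S_\Delta=R+B^{\mathsf T}X_\Delta B,$$

and $X_\Delta$ is the stabilizing Riccati solution.

We have $X_0=P_0$, $S_0=I$, and $K_0=0$. Since $B^{\mathsf T}P_\Delta A=[\,\Delta\ \ 0\,]$, the matrix $P_\Delta$ solves the Riccati equation up to a residual of order $\|\Delta\|^2$. The linearization of that equation at $X_0$ is the invertible map $X\mapsto X-A^{\mathsf T}XA$. By the implicit function theorem, $X_\Delta$ is smooth and agrees with $P_\Delta$ to first order. The derivative of $K_\Delta$ at zero is therefore the isometry $\Delta\mapsto[\,\Delta\ \ 0\,]$.

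Let $\Delta_*$ be the true parameter. Completing the square gives

$$J(\Delta)-J(\Delta_*)=\operatorname{tr}\big(S_{\Delta_*}(K_\Delta-K_{\Delta_*})\,\Sigma_\Delta\,(K_\Delta-K_{\Delta_*})^{\mathsf T}\big),$$

where $\Sigma_\Delta$ is the sum of $x_kx_k^{\mathsf T}$ over the test. This matrix is continuous in $\Delta$, and $\Sigma_0=\sum_jA^jBB^{\mathsf T}(A^{\mathsf T})^j=I$. For sufficiently small $a$, we thus have throughout the cube

$$\tfrac12\|\Delta-\Delta_*\|_F^2\le J(\Delta)-J(\Delta_*)\le2\|\Delta-\Delta_*\|_F^2 .$$

It follows that $\operatorname{osc}J\le2\nu a^2$, and that every $\epsilon$-optimal $\Delta$ satisfies $\|\Delta-\Delta_*\|_F^2\le4\epsilon\nu a^2$.

Now draw $\Delta_*$ uniformly from the cube. A ball of radius $\rho$ in $\mathbb R^\nu$ has volume at most $(2\pi e\rho^2/\nu)^{\nu/2}$. A fixed controller is therefore $\epsilon$-optimal with probability at most $(8\pi e\epsilon)^{\nu/2}\le(70\epsilon)^{\nu/2}$.

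For each value of its random seed, the procedure has at most $2^q$ possible outputs. Hence $2^q(70\epsilon)^{\nu/2}\ge1/2$, which is the claim. ∎

Theorems 2 and 3 together give the following.

**Corollary 1.** *For $m\le n/2$ and $\epsilon\le1/(1000n)$, the worst-case number of comparisons needed in the setting of Theorem 2 is $\Theta(mn\log(1/\epsilon))$.*

**Remark 3.** The lower bound persists when the physical weights are known. Taking $Q_{\Delta_*}^{1/2}x$ as the physical state leaves the input–output data unchanged and turns the state weight into the identity. The unknown basis alone therefore forces this many experiments.

## V. Implementation

### A. Noisy Data and Imperfect Judgments

Noise, runs of finite length, and preferences that are not exactly quadratic all cause a discrepancy between the simulated cost and the operator's score. The next corollary states how much discrepancy Algorithm 1 tolerates.

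**Corollary 2.** *Let the matrices $G(\pi)$ be computed with any stabilizable estimate of $(A_z,B_z)$, and suppose that they are uniformly bounded. Let the operator always name a run with the smaller score. Suppose that, for some symmetric $W$, the function $\widetilde J(\pi)=\langle W,G(\pi)\rangle$ is within $\eta$ of $J(\pi)$ and of every score given to $\pi$, for all $\pi\in\Pi$. If $2\eta\le\delta\operatorname{osc}\widetilde J$ with $\delta$ from (8), then Algorithm 1 returns $\pi$ with*

$$J(\pi)\le\inf_\Pi J+\epsilon\operatorname{osc}J+3\eta$$

*within the number of comparisons in Theorem 1.*

*Proof.* The dimension count of Lemma 2 applies to the estimated model, and the answers are $\delta$-reliable for $\widetilde J$. By Theorem 1, the output is $\epsilon$-optimal for $\widetilde J$. Hence

$$J(\pi)\le\inf J+2\eta+\epsilon(\operatorname{osc}J+2\eta),$$

and $\epsilon\le1/2$. ∎

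We do not derive $\eta$ from noise bounds. Constraint satisfaction under noise must also be ensured separately, for example by [1, Theorem 3].

Random mistakes can be handled by repetition. Suppose that each answer is unreliable with conditional probability at most $1/3$. For a procedure with $q$ comparisons, majority votes over $O(\log(q/\beta))$ repetitions make all answers reliable with probability at least $1-\beta$.

### B. Offline Computation

The algorithms require the moments of $\mathcal K$ and a search for informative pairs among simulated controllers. Moments of convex sets can be approximated by random walks [17]. The search over pairs is in general a nonconvex problem, and we make no claim about its running time.

Any informative pair counts toward (7), however it was found. An exhaustive search is needed only to establish that none remains. In Phase II, a uniformly random list satisfies Lemma 6 except with probability at most $2(4/r^2)^r$, and (10) holds for every list. We have not optimized the numerical constants.

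## VI. Examples

Both examples are analytical and concern general sets $\mathcal G$.

### A. Ranking Is Harder Than Tuning

One might try to learn the operator's preferences first and optimize afterward. The following example shows that this can take far more comparisons than Theorem 1.

Choose unit vectors $v_1,\ldots,v_L\in\mathbb R^{d-1}$ with $|v_i^{\mathsf T}v_j|\le1/3$ for $i\ne j$. This is possible for $L$ exponential in $d$. Let $g_0=0$ and $g_i=g_{i-1}+\operatorname{col}(1,v_i)$. Consider the cost vectors

$$\theta^0=\operatorname{col}(1,0),\qquad \theta^i=\operatorname{col}(1,-\tfrac32v_i).$$

Under $\theta^0$, every step increases the cost by $1$. Under $\theta^i$, step $i$ decreases it by $1/2$, and every other step increases it by an amount in $[1/2,3/2]$.

Suppose that the operator always prefers the smaller index. These answers are exact for $\theta^0$. They are also exact for $\theta^i$, unless the pair $(g_{i-1},g_i)$ is compared. For $\epsilon<1/(3L)$, a deterministic procedure that correctly orders all pairs differing by more than $\epsilon$ times the spread must therefore use $L$ comparisons. Ranking can thus cost order $1/\epsilon$, while the dependence of tuning on $1/\epsilon$ is polylogarithmic.

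### B. Discrete Decisions

Let $\mathcal G\subseteq\{0,1\}^d$ be arbitrary, and let the unknown weights be integers of absolute value at most $H$. The spread of the costs is at most $dH$. With $\epsilon=1/(2dH)$, Theorem 1 finds an exact minimizer from $O(d\log^4(2dH))$ exactly answered comparisons.

The general bounds in [12] are $d^2$, up to logarithmic factors, and $O(dH\log(dH))$, where the latter method sorts all feasible sets. For minimization with polynomially bounded weights, Theorem 1 gives a nearly linear bound.

## VII. Conclusions

We have shown that, given noise-free exciting data, a predictive controller can be tuned globally for an unknown quadratic cost on the physical state without measuring that state. On a fixed test, order $mn$ binary comparisons suffice up to logarithmic factors when $m\le n$, for every admissible family with bounded test energy. For long-horizon DeoPC under Assumption 3, the exact order is $mn\log(1/\epsilon)$ in the range of Corollary 1.

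Two questions remain open. We do not know whether the additional logarithmic factors in Theorem 1 are necessary for arbitrary families. We also do not know for which continuous families the offline search can be carried out in polynomial time.

## Appendix: Proof of Lemma 7

By compactness, there are $0<\kappa_1\le\kappa_2$ such that $W\succeq\kappa_1I$ and $P(W)\preceq\kappa_2I$ on $\mathcal W$. Choose $\rho>0$ such that every $z=\operatorname{col}(\hat x,u)$ with $\|z\|\le\rho$ satisfies the constraints.

If $\|\hat x\|^2\le\kappa_1\rho^2/\kappa_2$, then the unconstrained optimal trajectory from $\hat x$ costs at most $\kappa_1\rho^2$. It therefore satisfies the constraints at all times. The steering trajectories of Assumption 3 bound the constrained optimal costs at the test states by a constant $\kappa_3$, uniformly in $W$.

With terminal weight $P(W)$, problem (2) is the infinite-horizon problem with the constraints dropped from step $N$ onward. Consider a state whose constrained optimal cost is at most $\kappa_3$. The value of (2) there is at most $\kappa_3$, so its optimizer has a stage $j<N$ with

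$$\|\hat x_{j|k}\|^2\le\frac{\kappa_3}{\kappa_1N}.$$

Let $N\ge N_0:=\max\{1,\lceil\kappa_2\kappa_3/(\kappa_1\rho)^2\rceil\}$. The unconstrained optimal continuation from stage $j$ is then feasible, so by uniqueness it is the tail of the optimizer. The optimizer thus satisfies the constraints at all times, and it solves the constrained infinite-horizon problem.

The optimal cost at the next state is no larger. By induction and the principle of optimality, the closed loop follows the unique infinite-horizon optimal trajectory. Its energy is at most $\kappa_3/\kappa_1$, which gives Assumption 2.

Finally, let $z$ and $z'$ be the optimal trajectories from one test state for the weights $W$ and $W'$. The admissible square-summable trajectories form a convex set, so

$$\sum_kz_k^{\mathsf T}W(z_k'-z_k)\ge0,\qquad \sum_kz_k'^{\,\mathsf T}W'(z_k-z_k')\ge0 .$$

Adding these inequalities and using $W'\succeq\kappa_1I$ yields

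$$\kappa_1\|z'-z\|_{\ell_2}\le\|W-W'\|\,\|z\|_{\ell_2}.$$

Hence $G(\pi_W)$ is continuous in $W$. ∎
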